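# Successive Thinning: PAC Combinatorial Pure Exploration at the Gaussian Width with Few Oracle Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study PAC combinatorial pure exploration with $n$ arms and feasible sets of size at most $d$. The CSALE algorithm of Ben-David and Sabato makes only $O(d\log d)$ oracle calls, and they asked whether so light an algorithm can match the sample complexity of heavier methods. We give an algorithm with two modes. With their oracle, it makes $\widetilde O(d)$ calls, and its sample bound is never worse than theirs up to logarithms and can be smaller by a factor of $\widetilde\Omega(n)$. If the oracle also accepts fractional capacities, polylogarithmically many calls match their bound, and $\widetilde O(d)$ calls attain the Gaussian-width bound on every decision class. The published algorithm for the latter bound uses $\widetilde O(n^4/(\Delta_{\min}^2\delta^2))$ linear optimization calls. Without capacities, the same guarantee is impossible. For paths in acyclic graphs and for bipartite matchings, each capacitated call takes almost linear time.

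## 1 Introduction

In combinatorial pure exploration (CPE), a learner samples $n$ arms with unknown means in order to choose a feasible set of arms with a large total mean. The feasible sets may be the routes in a network, or the assignments of workers to tasks. In the PAC version, the chosen set must be within $\epsilon$ of optimal with probability $1-\delta$. There are usually exponentially many feasible sets, so the learner reaches them through an optimization oracle, and calls to this oracle dominate the running time.

Ben-David and Sabato (2022) proposed CSALE, which makes $O(d\log d)$ calls when feasible sets have at most $d$ arms. It loses samples in two ways. It adds up the confidence radii of the arms in a set, although their errors are independent. It also keeps pulling a clearly bad arm unless that arm conflicts with accepted ones. Methods based on experimental design avoid both losses, but make many more calls. Ben-David and Sabato left open whether the two advantages can be combined.

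In this work we propose CTHIN (Combinatorial successive THINning), which combines them. The table summarizes the results. The quantities in it are defined in Sections 2 and 3. Up to logarithmic factors, $\Gamma\le H$, $\gamma\le B\le H$ and $\gamma\le\gamma^*+\rho^*$.

| Algorithm | Oracle | Calls | Samples |
|---|---|---|---|
| CSALE | constrained | $O(d\log d)$ | $\widetilde O(n/\epsilon^2+H)$ |
| Katz-Samuels et al. (2020), exact identification | linear | $\widetilde O(n^4/(\Delta_{\min}^2\delta^2))$ | $\widetilde O(n+\gamma^*+\rho^*)$ |
| CTHIN | constrained | $\widetilde O(d)$ | $\widetilde O(n+\Gamma)$ |
| CTHIN | capacitated | $\widetilde O(1)$ | $\widetilde O(n+B)$ |
| CTHIN | capacitated | $\widetilde O(d)$ | $\widetilde O(n+\gamma)$ |

The third row holds in the model of CSALE. The last two rows use a stronger oracle, which charges for using an arm beyond a fractional capacity. Some strengthening is unavoidable: with the constrained oracle alone, these sample bounds can require nearly $n$ calls even when $d=1$. For acyclic paths and bipartite matchings, a capacitated call is a single minimum-cost flow. There CTHIN matches the guarantee of CSALE in almost linear total time, and reaches the Gaussian width in about $d$ times that.

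The main idea is geometric. By hypercontractivity, the width of a convex set of nonnegative vectors is attained, up to a logarithm, by points that lie essentially below one fixed vector of small $\ell_1$ norm. CTHIN learns capacities that compete with this vector. They bound the gradients of the design problem coordinate by coordinate, which removes the polynomial dependence on $n$ from the number of iterations.

## 2 Related Work

Chen et al. (2014) introduced CPE and the CLUCB-PAC algorithm, which calls the oracle at every pull. Sharper bounds for exact identification were given by Gabillon et al. (2016), Chen et al. (2017) and Cao and Krishnamurthy (2019). Chen et al. (2017) also proved an instance-wise lower bound of the form $\Omega(\rho^*\log(1/\delta))$ for Gaussian arms.

Apart from CSALE, the closest work is Katz-Samuels et al. (2020). They define a Gaussian-width complexity $\gamma^*$ and show that $\gamma^*=O(\rho^*\log|\mathcal M|)$, where $\mathcal M$ is the decision class. They also show that $\gamma^*$ is at most the complexity of Cao and Krishnamurthy, up to a doubly logarithmic factor. Their oracle-based algorithm appears in the table, where $\Delta_{\min}$ is the gap between the two best sets. They also give an inefficient algorithm in which $\log(1/\delta)$ multiplies only $\rho^*$, a refinement we do not obtain.

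The algorithms of Jourdan et al. (2021), Wang and Zhu (2022) and Tzeng et al. (2023) optimize at essentially every sampling step. Kim et al. (2025) reduce oracle calls for regret minimization. Maiti et al. (2026) show that a Gaussian width governs the non-adaptive minimax complexity of PAC linear bandits.

We take the acceptance step from CSALE. The gap-normalized rounds and the search over a Lagrange multiplier follow Katz-Samuels et al. Our use of the noise operator is inspired by Pisier's bound on the $K$-convexity constant (Pisier, 1989). Coupling per-coordinate step sizes with multiplicative updates is in the spirit of Duchi et al. (2011) and Sherman (2017).

## 3 Setting and Notation

There are $n\ge2$ arms with mean vector $\mu$. Pulls are independent and take values in $[0,1]$. The decision class is $\mathcal M\subseteq2^{[n]}$, and $d\ge1$ is the largest size of its sets. We identify a set with its indicator vector and let $P=\operatorname{conv}(\mathcal M)$. The operations $\circ$ (product), $|\cdot|$ and $(\cdot)^+$ act coordinatewise. For a set $M$, the map $x\mapsto|x-M|$ is affine on $[0,1]^n$.

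Fix an optimal set $M^*$ and let $\Delta(x)=\langle\mu,M^*-x\rangle$. The goal is to output $M\in\mathcal M$ with $\Delta(M)\le\epsilon$. Let $A^*$ be the set of arms common to all optimal sets. For $a\in A^*$, let $\Delta_a=\min\{\Delta(M):a\notin M\}$, where $\min\emptyset=\infty$. Put
$$\ell=\lceil8\log_2(2n/\min\{\epsilon,1\})\rceil,\qquad L=\ln(6n\ell^2/\delta).$$
The notation $\widetilde O$ hides polylogarithmic factors.

**Oracles.** The *constrained oracle* $\mathsf{COracle}(v,A,A')$ maximizes $\langle v,M\rangle$ over the sets that contain $A$ and avoid $A'$, or reports that there are none. As in CSALE, an *elimination function* $\mathrm{elim}(A)$ returns some arms that belong to no feasible superset of $A$. Its measure is $Q(n,k)=k+\min_{|A|=k}|\mathrm{elim}(A)|$.

The *capacitated oracle* receives $M\in\mathcal M$, weights $\omega$, charges $\kappa\ge0$ and capacities $c\ge0$. It returns a maximizer over $x\in P$ of
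$$\langle\omega,|x-M|\rangle-\langle\kappa,(|x-M|-c)^+\rangle .$$
It also returns dual prices $0\le p\le\kappa$ for which the optimal value equals $\langle p,c\rangle+\max_{x\in P}\langle\omega-p,|x-M|\rangle$. Such prices exist by the minimax theorem. For $c\in\{0,1\}^n$ the objective is linear, so the new feature is that capacities may be fractional.

**Complexity measures.** Let $k(\alpha)=|\{a\in A^*:\Delta_a>\alpha\}|$, and let $n(\alpha)=\min_{0\le k\le k(\alpha)}(n-Q(n,k))$, which is nondecreasing in $\alpha$. The complexity of successive acceptance is
$$H=\sup_{\alpha\ge\epsilon}\frac{n(\alpha)\,(d-k(\alpha))^2}{\alpha^2}.$$

A *design* is a vector $\sigma>0$ of target accuracies, with $\operatorname{cost}(\sigma)=\sum_a\sigma_a^{-2}$. For a standard Gaussian vector $g$, define
$$w_\alpha(\sigma)=\mathbb E\max_{M\in\mathcal M}\frac{\langle\sigma\circ g,M-M^*\rangle}{\alpha+\Delta(M)},\qquad b_\alpha(\sigma)=\max_{M\in\mathcal M}\frac{\langle\sigma,|M-M^*|\rangle}{\alpha+\Delta(M)}.$$
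Both are nondecreasing in $\sigma$ and nonincreasing in $\alpha$. Let
$$\gamma=\inf\{\operatorname{cost}(\sigma):w_\epsilon(\sigma)\le1\},\qquad B=\inf\{\operatorname{cost}(\sigma):b_\epsilon(\sigma)\le1\}.$$
Thus $\gamma$ is the PAC form of the Gaussian width, and $B$ is the cost of the best design that adds confidence radii. Finally, let
$$\Gamma=\sup_{\alpha\ge\epsilon}\ \inf\Big\{\frac{n(\alpha)}{\sigma_0^2}+\sum_{a\in S}\sigma_a^{-2}\ :\ |S|\le2d,\ \ \sigma_a=\sigma_0\text{ for }a\notin S,\ \ w_\alpha(\sigma)\le1\Big\}.$$
This is a Gaussian width over designs that are uniform outside $2d$ arms, with credit for accepted and eliminated arms.

## 4 The CTHIN Algorithm

CTHIN has an *ordinary mode*, which uses only $\mathsf{COracle}$ and $\mathrm{elim}$, and a *capacitated mode*, which uses both oracles and no elimination. It has a parameter $q\in[1,d]$, set to $d$ in the ordinary mode. For a sufficiently large absolute constant $C$, let
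$$\theta=1/(14\ell^2),\qquad T=\lceil Cq\ell^6L\rceil.$$

The algorithm halves an accuracy level $\alpha$ in each round. It starts the round with an expensive uniform design $s$, and before pulling any arm it repeatedly *thins* this design. A successful thinning step nearly doubles $s_a$ on the arms that account for most of the cost, while adding little width.

**Algorithm 1: CTHIN**

1. Set $v=0$, $\alpha=8d$, $\mathrm{Acc}=\emptyset$ and $\mathcal A=[n]$. In the ordinary mode, remove $\mathrm{elim}(\emptyset)$ from $\mathcal A$.
2. While $\alpha>7\epsilon$:
   - (a) Let $\hat M=\mathsf{COracle}(v,\mathrm{Acc},\emptyset)$, and define $\hat\Delta(x)=\langle v,\hat M-x\rangle$ for this round.
   - (b) *Ordinary mode only.* For each $a\in\hat M\cap\mathcal A$, call $\mathsf{COracle}(v,\mathrm{Acc},\{a\})$. If there is no solution, or the solution has $\hat\Delta>\alpha/4$, add $a$ to $\mathrm{Acc}$ and remove $\mathrm{Acc}\cup\mathrm{elim}(\mathrm{Acc})$ from $\mathcal A$. If $\mathcal A$ becomes empty, return $\mathrm{Acc}$.
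   - (c) Set $s_a=s_0:=\alpha/(8d)$ for $a\in\mathcal A$.
   - (d) Repeat $\ell$ times, stopping at the first failure: let $\bar\tau=\mathrm{Thin}(s)$ and set $s\leftarrow s+s\circ\bar\tau$.
   - (e) Pull each $a\in\mathcal A$ a further $\lceil CL/s_a^2\rceil$ times, and let $v_a$ be the average of these new samples.
   - (f) Halve $\alpha$.
3. Return $\mathsf{COracle}(v,\mathrm{Acc},\emptyset)$.

From now on, $P$ denotes the hull of the feasible sets that contain the current $\mathrm{Acc}$. Its points agree outside $\mathcal A$. In steps (c)–(e) we therefore restrict all vectors and costs to $\mathcal A$, and write $m=|\mathcal A|$. Define
$$K=\{x\in P:\hat\Delta(x)\le\alpha\},\qquad z(x)=s\circ|x-\hat M|/\alpha,\qquad Z=z(K).$$
The set $Z$ is convex, lies in the nonnegative orthant, and contains $0$. Let $\xi$ be a uniform sign vector and $\zeta=\xi+q^{-1/2}\mathbf 1$. Thinning controls the empirical width
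$$F(\sigma)=\frac1\alpha\,\mathbb E\max_{x\in K}\langle\sigma\circ\zeta,|x-\hat M|\rangle .$$
The small bias in $\zeta$ keeps the $\ell_1$ radius of $Z$ bounded. For $\tau\in[0,1]^{\mathcal A}$ and capacities $c$, put
$$\varphi(z;\tau,c,\zeta)=\sum_a\big[\tau_a\zeta_a\min\{z_a,c_a\}-2(z_a-c_a)^+\big]=\langle\tau\circ\zeta,z\rangle-\sum_a(2+\tau_a\zeta_a)(z_a-c_a)^+ .$$
This function is affine in $\tau$, concave in $z$, zero at $z=0$, and at most $\langle\tau\circ\zeta,z\rangle$.

**Procedure Thin$(s)$**

1. Set $\lambda_a=s_a^{-2}/\operatorname{cost}(s)$ and $\tau^1=\mathbf 1$. Set $c^1_a=\lambda_a+1/n$ in the capacitated mode and $c^1_a=\infty$ in the ordinary mode.
2. For $t=1,\dots,T$:
   - Draw a fresh $\zeta^t$. Let $(z^t,p^t)=\mathrm{Probe}(\tau^t,c^t,\zeta^t)$ and $G_t=\varphi(z^t;\tau^t,c^t,\zeta^t)$.
   - Let $f_t(\tau)=\varphi(z^t;\tau,c^t,\zeta^t)+\langle\lambda,\mathbf 1-\tau\rangle$. Its gradient is $h^t_a=\zeta^t_a\min\{z^t_a,c^t_a\}-\lambda_a$.
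   - Let $\tau^{t+1}_a$ be $\tau^t_a-\eta^t_ah^t_a$ clipped to $[0,1]$. Here $\eta^t_a=1/(3c^t_a\sqrt T)$ in the capacitated mode and $\eta^t_a=\frac15\sqrt{d/T}$ in the ordinary mode.
   - Let $c^{t+1}_a=c^t_a\big(1+p^t_a/(24\sqrt T)\big)$.
3. If $\frac1T\sum_tf_t(\tau^t)\le\theta$, return $\bar\tau=\frac1T\sum_t\tau^t$. Otherwise fail.

**Procedure Probe$(\tau,c,\zeta)$**

1. For $\nu=\theta/4,\theta/2,\theta,\dots$, make one oracle call to find the value $V(\nu)$ and a maximizer $x_\nu$ of
$$\max_{x\in P}\ \varphi(z(x);\tau,c,\zeta)-\nu\hat\Delta(x)/\alpha .$$
Stop at the first $\nu$ with $V(\nu)\le\nu$.
2. Let $p\in[0,4]^{\mathcal A}$ be the prices of the last call, per unit of $z$.
3. If only one call was made, return $(0,p)$. Otherwise return $\big(z(x_{\nu/2})/\max\{1,\hat\Delta(x_{\nu/2})/\alpha\},\ p\big)$.

Since $\hat\Delta$ is linear in $|x-\hat M|$, each of these is a valid capacitated call. In the ordinary mode the objective is affine in $x$, so $\mathsf{COracle}$ suffices, and we set $p=0$ and $\langle p,c\rangle=0$.

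**Number of oracle calls.** We always have $s_a\le2^\ell s_0$ and $\|x-\hat M\|_1\le2d$, so $V(\nu)\le2^\ell$. Probe therefore makes $O(\ell)$ calls. There are at most $\ell$ rounds, each with at most $\ell$ runs of Thin, and step (b) adds at most $d=q$ calls per round. The total is $O(q\ell^9L)=\widetilde O(q)$ on every run.

## 5 Analysis

We first fix a benchmark for each round, after step (b). In the capacitated mode, the *charge* of a design is its cost. In the ordinary mode, we allow only designs that equal some $\sigma_0$ outside a set $S$ of at most $2d$ arms, and the charge is $m/\sigma_0^2+\sum_{a\in S}\sigma_a^{-2}$. Among designs with $F\le1$, let $\sigma^*$ be one whose charge $C^*$ is within $1$ of the infimum. For each run of Thin, let $\tau^*_a=\mathbb 1\{s_a\le\theta\sigma^*_a/8\}$.

Write $\mathbb E_t$ for the expectation given everything before $\zeta^t$ is drawn. Let $\mathcal E$ be the event that the following two conditions hold. First, in every run of Thin with $F(s)\le1$,
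$$\frac1T\sum_t(\mathbb E_tG_t-G_t)\le\frac\theta{100},\qquad\frac1T\sum_t(\mathbb E_tp^t_a-p^t_a)\le\frac{\theta}{100\sqrt q}\quad\text{for all }a,\tag{1}$$
$$\frac1T\sum_t\max_{z\in Z}\langle\tau^*\circ\zeta^t,z\rangle\le F(s\circ\tau^*)+\frac\theta{100}.\tag{2}$$
Second, whenever step (e) uses a design with $F(s)\le1$, the new estimate $v'$ satisfies
$$|\langle v'-\mu,x-\hat M\rangle|\le\alpha/40\qquad\text{for all }x\in K.\tag{3}$$
Appendix A shows that $\Pr(\mathcal E)\ge1-\delta$ and proves correctness.

**Theorem 5.1.** *On $\mathcal E$, in either mode, CTHIN returns a set $M$ with $\Delta(M)\le\epsilon$.*

Our main result bounds the sample complexity.

**Theorem 5.2.** *For every decision class, CTHIN makes $O(q\ell^9L)$ oracle calls. On $\mathcal E$, the number of samples is*
$$O\big(\ell L\,(n+\ell^6\,\Gamma)\big)\quad\text{in the ordinary mode }(q=d),$$
$$O\big(\ell L\,(n+\ell^6(\gamma+B/q))\big)\quad\text{in the capacitated mode}.$$
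*In addition:*

1. *For every elimination function, $\Gamma=O(\ell H)$ and $B=O(\ell H)$.*
2. *We have $\gamma=O(\ell B)$ and $B\le4\pi d\gamma$. So the capacitated mode uses $\widetilde O(n+B)$ samples for $q=1$, and $\widetilde O(n+\gamma)$ samples for $q=d$.*

Before the proof, we compare these bounds with earlier ones. Suppose CSALE has accepted the $k=k(\alpha)$ arms with gap above $\alpha$. Lemma 5.4 of Ben-David and Sabato guarantees another acceptance only after each active arm has been pulled on the order of $(d-k)^2/\alpha^2$ times. If the rounds end first, the final batch is at least as large. Meanwhile, up to $n-Q(n,k)$ arms are active. Their argument thus gives $\widetilde O(n/\epsilon^2+H)$, where $n/\epsilon^2$ pays for their first round. By claim 1, all our bounds are at most $\widetilde O(n+H)$.

We use this form of their guarantee because the formula printed in their Theorem 5.2 undercounts the arms that stay active to the end. For instance, take all sets of size two, an empty elimination function, and two arms whose means exceed the others by $4\epsilon$. The printed formula is $\widetilde O(1/\epsilon^2)$, although the first round alone takes $\Omega(n/\epsilon^2)$ samples.

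When the optimum is unique, $\gamma^*$ is defined like $\gamma$, with $\epsilon=0$ and with $M^*$ omitted from the maximum. The quantity $\rho^*$ replaces the expected maximum by the largest standard deviation. Restoring the zero term for $M^*$ raises the expected maximum by at most that standard deviation, so $\gamma=O(\gamma^*+\rho^*)$. Hence $\widetilde O(d)$ capacitated calls match the oracle-based sample bound of Katz-Samuels et al., up to logarithms.

**Example 5.3.** Let $\epsilon\le1$, and let $\mathcal M$ consist of $n/d$ disjoint paths of length $d$. The arms have mean $1/2$ on $R\ge2$ of the paths and mean $0$ elsewhere. Then $A^*=\emptyset$. With high probability CSALE accepts nothing and takes $\Omega(nd^2/\epsilon^2)$ samples. The bound for CLUCB-PAC is at least $Rd^3/\epsilon^2$.

The expected maximum of at most $n$ centered Gaussians is at most $\sqrt{2\ln n}$ times their largest standard deviation. So, for a small constant $c_0$, we get $w_\epsilon(\sigma)\le1$ with $\sigma_a=c_0\epsilon/\sqrt{d\ln n}$ on the optimal paths and $\sigma_a=c_0/\sqrt{\ln n}$ elsewhere. The capacitated mode with $q=d$ thus takes $\widetilde O(n+Rd^2/\epsilon^2)$ samples. The ordinary mode takes $\widetilde O(nd/\epsilon^2)$ samples for every $R$, and $\widetilde O(n+d^2/\epsilon^2)$ for $R=2$. For small $\epsilon$, the last bound improves on CSALE by a factor of $\widetilde\Omega(n)$ with the same oracle. ∎

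The proof of Theorem 5.2 uses five lemmas. The first two record basic properties of $F$ and of Probe.

**Lemma 5.4.** *On nonnegative vectors, $F$ is convex, positively homogeneous and nondecreasing. The same holds for the function $F_0\le F$ obtained by replacing $\zeta$ with $\xi$. If $F(s)\le1$, then every $z\in Z$ has $\|z\|_1\le\sqrt q$ and $\|z\|_2\le3$.*

*Proof.* Convexity, homogeneity and $F_0\le F$ are immediate. For $\sigma\le\sigma'$, couple two uniform sign vectors so that $\mathbb E[\sigma'\circ\xi'\mid\xi]=\sigma\circ\xi$. Using the maximizer for $(\sigma,\xi)$ as a candidate for $(\sigma',\xi')$ proves monotonicity.

For $z\in Z$, we have $F(s)\ge\mathbb E\langle\zeta,z\rangle=\|z\|_1/\sqrt q$. Since $0\in Z$, also $F(s)\ge\mathbb E\langle\xi,z\rangle^+\ge\|z\|_2/(2\sqrt2)$. The last step is Khintchine's inequality $\mathbb E|\langle\xi,z\rangle|\ge\|z\|_2/\sqrt2$ (Szarek, 1976). ∎

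**Lemma 5.5.** *The output of Probe satisfies $z\in Z$, $G:=\varphi(z;\tau,c,\zeta)\ge0$, and*
$$\langle p,c\rangle+\max_{z'\in Z}\langle\tau\circ\zeta-p,z'\rangle\le4G+\theta.\tag{4}$$

*Proof.* Let $\nu$ be the last multiplier. By the definition of the prices, the left side of (4) is at most $V(\nu)+\nu\le2\nu$. If there was one call, then $2\nu=\theta/2$ and $G=0$.

Otherwise $V(\nu/2)>\nu/2$, so $x=x_{\nu/2}$ satisfies $\varphi(z(x))>\frac\nu2(1+\hat\Delta(x)/\alpha)$. Dividing $z(x)$ by $\max\{1,\hat\Delta(x)/\alpha\}$ corresponds to moving $x$ toward $\hat M$ until it lies in $K$. Concavity and $\varphi(0)=0$ then give $G\ge\nu/2$. ∎

Since $0\in Z$, inequality (4) gives $\langle p^t,c^t\rangle\le4G_t+\theta$. In the capacitated mode it follows that
$$\|c^{T+1}\|_1\le2+\frac1{24\sqrt T}\sum_t(4G_t+\theta).\tag{5}$$

The next lemma explains why a small total capacity suffices. Let $\mathrm T_\rho f(\xi)=\mathbb E[f(\xi')\mid\xi]$, where each $\xi'_a$ independently equals $\xi_a$ with probability $(1+\rho)/2$ and $-\xi_a$ otherwise. Bonami's hypercontractive inequality states that $\|\mathrm T_\rho f\|_{L^r}\le\|f\|_{L^{r'}}$ whenever $1<r'\le r$ and $\rho^2\le(r'-1)/(r-1)$ (see O'Donnell, 2014).

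**Lemma 5.6.** *Let $F(s)\le1$ and $\tau\in[0,1]^{\mathcal A}$. There are a map $\bar z:\{\pm1\}^{\mathcal A}\to Z$ and a fixed vector $c^*\ge0$ such that*
$$\mathbb E\langle\tau\circ\zeta,\bar z(\xi)\rangle\ge\frac{F(s\circ\tau)}\ell,\qquad\|c^*\|_1\le15\sqrt q,\qquad\mathbb E\|(\bar z(\xi)-c^*)^+\|_1\le15\sqrt q\,e^{-\ell}.$$

*Proof.* Let $y(\xi)$ maximize $\langle\tau\circ\zeta,\cdot\rangle$ over $Z$, and let $\bar z=\mathrm T_{1/\ell}\,y$. By convexity, $\bar z(\xi)\in Z$. We have $\mathbb E[\xi_a\bar z_a]=\mathbb E[\xi_ay_a]/\ell$ and $\mathbb E\bar z_a=\mathbb Ey_a\ge0$. These give the first claim.

By Lemma 5.4, $u_a=y_a/\sqrt q$ takes values in $[0,1]$, and the numbers $\beta_a=\mathbb Eu_a+1/n$ sum to at most $2$. Hypercontractivity with $r=\ell$ and $r'=1+1/\ell$ gives
$$\|\mathrm T_{1/\ell}u_a\|_{L^\ell}\le(\mathbb Eu_a)^{1/(1+1/\ell)}\le(\mathbb Eu_a)^{1-1/\ell}\le\beta_an^{1/\ell}\le e\beta_a .$$
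Set $c^*_a=e^2\sqrt q\,\beta_a$. Then $\|c^*\|_1\le15\sqrt q$ and $\|\bar z_a\|_{L^\ell}\le c^*_a/e$. Therefore
$$\mathbb E(\bar z_a-c^*_a)^+\le\mathbb E\bar z_a^{\,\ell}/(c^*_a)^{\ell-1}\le c^*_ae^{-\ell}.$$
Summing over $a$ gives the last claim. ∎

We can now show that successful thinning is safe.

**Lemma 5.7.** *On $\mathcal E$, every design formed by CTHIN has $F(s)\le1$.*

*Proof.* The initial design has $F(s)\le2\cdot2d\,s_0/\alpha=1/2$. Since $F$ is subadditive, it suffices to show that a successful run with $F(s)\le1$ has $F(s\circ\bar\tau)\le7\theta\ell=1/(2\ell)$. Success implies $\frac1T\sum_tG_t\le\theta$.

In the ordinary mode, (4) gives $F(s\circ\tau^t)\le4\mathbb E_tG_t+\theta$. Convexity and (1) then give $F(s\circ\bar\tau)\le6\theta$.

In the capacitated mode, (5) gives $c^{T+1}_a\le3\sqrt T$, while $c^1_a\ge1/n$. Using $\ln(1+u)\ge u/2$ on $[0,1]$, we obtain
$$\frac1T\sum_tp^t_a\le\frac{48\ln(3n\sqrt T)}{\sqrt T}\le\frac\theta{100\sqrt q}.$$
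For the last step, the middle expression decreases in $T$, and at $T=Cq\ell^6$ its logarithm is $O(\ell+\ln C)$. So the step holds for large $C$. By (1), $\frac1T\sum_t\mathbb E_tp^t_a\le\theta/(50\sqrt q)$ for every $a$.

Now fix the whole run and apply Lemma 5.6 to $\bar\tau$. Let $G_t(\xi)$ and $p^t(\xi)$ be the values that step $t$ would produce from its actual $(\tau^t,c^t)$ with signs $\xi$. Inequality (4) holds for every $\xi$ and every point of $Z$, so it does not matter that $\bar z$ depends on the run. It yields
$$\langle\tau^t\circ\zeta,\bar z(\xi)\rangle\le4G_t(\xi)+\theta+\langle p^t(\xi),c^*\rangle+4\|(\bar z(\xi)-c^*)^+\|_1 .$$
Average over $\xi$ and $t$, and use (1):
$$\frac{F(s\circ\bar\tau)}\ell\le4.04\,\theta+\theta+0.3\,\theta+60\sqrt q\,e^{-\ell}\le7\theta .$$
The last step uses $\ell\ge16$ and $\sqrt q\le2^{\ell/16}$. ∎

The final lemma shows that thinning continues until the design is cheap. It uses two deterministic regret bounds for projected online gradient descent (Zinkevich, 2003). With a constant step $\eta$, the regret against $\tau^*$ is at most $\|\tau^1-\tau^*\|_2^2/(2\eta)+\frac\eta2\sum_t\|h^t\|_2^2$. On $[0,1]$ with nonincreasing steps $\eta_t$, it is at most $1/(2\eta_T)+\frac12\sum_t\eta_t(h^t)^2$.

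**Lemma 5.8.** *On $\mathcal E$, the design used in step (e) has $\operatorname{cost}(s)\le\max\{m,\,512C^*/\theta^3\}$.*

*Proof.* Success implies $\langle\lambda,\mathbf 1-\bar\tau\rangle\le\theta$. Since $(1+u)^{-2}\le1-3u/4$ on $[0,1]$, each success multiplies the cost by at most $(1+3\theta)/4$. After $j\le\ell$ successes,
$$\operatorname{cost}(s)\le\frac{2m}{4^js_0^2},\qquad\text{and hence}\qquad s_a^2\le4^js_0^2\le\frac{2m}{\operatorname{cost}(s)}.\tag{6}$$
For $j=\ell$, the cost is at most $m$. It remains to show that Thin succeeds whenever $\operatorname{cost}(s)\ge512C^*/\theta^3$.

In that case, monotonicity gives $F(s\circ\tau^*)\le\theta/8$, and
$$\langle\lambda,\mathbf 1-\tau^*\rangle\le\frac{64C^*}{\theta^2\operatorname{cost}(s)}\le\frac\theta8 .$$
Together with (2), these give $\frac1T\sum_tf_t(\tau^*)\le0.26\,\theta$.

*Capacitated mode.* We have $|h^t_a|\le3c^t_a$, and $c^t_a$ is nondecreasing in $t$. So coordinate $a$ has regret at most $3\sqrt T\,c^T_a$. By (5), the total regret is at most
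$$6\sqrt T+\frac12\sum_tG_t+\frac{T\theta}8 .$$
Since $G_t\le f_t(\tau^t)$, rearranging gives
$$\frac1{2T}\sum_tf_t(\tau^t)\le0.26\,\theta+\frac\theta8+\frac6{\sqrt T}\le\frac\theta2 .$$

*Ordinary mode.* Let $\sigma^*$ equal $\sigma_0$ outside $S$. Since $C^*\ge m/\sigma_0^2$, inequality (6) gives $s_a^2\le\theta^3\sigma_0^2/256$. Thus $\tau^*_a=1$ outside $S$, and $\|\tau^1-\tau^*\|_2^2\le2d$. By Lemma 5.4, $\|h^t\|_2\le7$. The regret is therefore at most $10\sqrt{dT}$, and
$$\frac1T\sum_tf_t(\tau^t)\le0.26\,\theta+10\sqrt{d/T}\le\theta .$$
In both modes Thin succeeds. ∎

*Proof of Theorem 5.2.* The calls were counted in Section 4. We start with the two inequalities
$$w_\alpha(\sigma)\le\sqrt{2\ln(2n)}\;b_\alpha(\sigma),\qquad b_\alpha(\sigma)\le\sqrt{4\pi d}\;w_\alpha(\sigma).\tag{7}$$
The first follows from $\mathbb E\|g\|_\infty\le\sqrt{2\ln(2n)}$. For the second, keep only $M$ and $M^*$ in the maximum. This gives $w_\alpha(\sigma)\ge\|\sigma\circ(M-M^*)\|_2/(\sqrt{2\pi}(\alpha+\Delta(M)))$, and the vector in the numerator has at most $2d$ nonzero entries. Claim 2 follows from (7).

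Next we bound $C^*$ in a given round. By Lemma A.2, $\Delta(\hat M)\le\alpha$, and $\Delta(x)\le2\alpha$ on $K$. By the symmetry of $\xi$, and because a fixed translation does not change an expected maximum,
$$F_0(\sigma)=\frac1\alpha\,\mathbb E\max_{x\in K}\langle\sigma\circ\xi,x-M^*\rangle\le3\sqrt{\pi/2}\;w_\alpha(\sigma).$$
Here we wrote $g=|g|\circ\xi$ and applied Jensen's inequality. Also, $|x-\hat M|\le|x-M^*|+|\hat M-M^*|$ gives $\langle\sigma,|x-\hat M|\rangle\le5\alpha b_\alpha(\sigma)$ on $K$. Hence
$$F(\sigma)\le4w_\alpha(\sigma)+5b_\alpha(\sigma)/\sqrt q .$$

In the ordinary mode, (7) gives $F\le22w_\alpha$, and Lemma A.2 gives $m\le n(\alpha)$. So $C^*\le484\,\Gamma+1$.

In the capacitated mode, take designs with $w_\epsilon(\sigma')\le1$ and $b_\epsilon(\sigma'')\le1$. The coordinatewise minimum of $\sigma'$ and $\sqrt q\,\sigma''$ has $F\le9$, and its cost is at most $\operatorname{cost}(\sigma')+\operatorname{cost}(\sigma'')/q$. So $C^*\le81(\gamma+B/q)+1$.

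By Lemma 5.8, a round takes $O(L(n+\ell^6C^*))$ samples. The additive $1$ in $C^*$ is only the tolerance in the choice of $\sigma^*$, which the algorithm does not use. Choosing $\sigma^*$ within $\ell^{-6}$ of the infimum, as we may, absorbs it into the term $n$. Summing over at most $\ell$ rounds gives the two sample bounds.

It remains to prove claim 1. Fix $\alpha\ge\epsilon$ and let $\alpha_j=2^j\alpha$, for $j=0,1,\dots$ up to the first $j$ with $\alpha_j\ge d$. Put
$$r_j=\frac{\alpha_j}{4(d-k(\alpha_j))},\qquad U_j=\bigcup_{M:\Delta(M)\le\alpha_j}(M\triangle M^*),$$
where infinite accuracies are understood as limits. Every $M$ with $\Delta(M)\le\alpha_j$ contains the $k(\alpha_j)$ arms of $A^*$ with gap above $\alpha_j$. It also avoids everything eliminated by any subset of those arms. Thus $|M\triangle M^*|\le2(d-k(\alpha_j))$ and $|U_j|\le n(\alpha_j)$.

Suppose $\sigma_a\le r_j$ for all $j$ and all $a\in U_j$. For a set $M$, take the least $j$ with $\Delta(M)\le\alpha_j$. Then $\langle\sigma,|M-M^*|\rangle\le\alpha_j/2\le\alpha+\Delta(M)$, so $b_\alpha(\sigma)\le1$.

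Taking $\alpha=\epsilon$ and $\sigma_a=\min\{r_j:a\in U_j\}$ gives $B\le\sum_j|U_j|/r_j^2\le16\ell H$. For $\Gamma$, take $S=\emptyset$ and $\sigma_0=\min_jr_j/\sqrt{2\ln(2n)}$. By (7) and $n(\alpha)\le n(\alpha_j)$, we get $\Gamma\le32\ln(2n)H$. ∎

## 6 The Cost of the Oracle

We first show that capacities are inexpensive in two graph problems. Running times count arithmetic operations and exclude the pulls themselves.

**Corollary 6.1.** *Let $\mathcal M$ be the source–sink paths of an acyclic digraph, or the matchings of a bipartite graph, with $n$ edges. With high probability, the capacitated mode runs in time $q\,n^{1+o(1)}\ell^{O(1)}L$. It uses $\widetilde O(n+B)\le\widetilde O(n+H)$ samples for $q=1$, and $\widetilde O(n+\gamma)$ samples for $q=d$.*

*Proof.* In both cases $P$ is a flow polytope. The objective of a call is a sum of concave piecewise linear edge functions with one breakpoint each. Splitting each edge into two parallel edges turns it into a minimum-cost flow problem. Optimal vertex potentials, found by shortest paths in the residual graph, give the prices.

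Chen et al. (2022) compute minimum-cost flows with integral data bounded by $W$ in time $n^{1+o(1)}\log^2W$, with high probability. The same bound covers shortest paths with negative weights.

Drop the charges whose capacities cannot be exceeded. The remaining data are bounded by $2^{O(\ell)}$. Round them down to $O(\ell)$ binary places, so that primal and dual values change by at most $\theta/10$. In the proof of Lemma 5.5, the left side of (4) is then at most $2\nu+\theta/10$, and $G\ge\nu/2-\theta/10>0$ if there was more than one call. So that lemma, and with it the whole analysis, still holds. ∎

The analysis is unchanged for rewards in $[-1,0]$, so the corollary also covers shortest paths in acyclic graphs. The next proposition, proved in Appendix B, shows that the constrained oracle alone cannot give the bounds of the capacitated mode.

**Proposition 6.2.** *Let $\epsilon\le1/8$, $u\ge1$ and $n\ge20u$. Suppose an algorithm accesses the class only through at most $u$ calls to $\mathsf{COracle}$, and is $(\epsilon,1/10)$-PAC for all classes with $d=1$. Then on some instance with $B\le80u/\epsilon^2$, it takes $\Omega(n/\epsilon^2)$ samples with probability at least $1/2$.*

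On this instance, polylogarithmically many capacitated calls give $\widetilde O(n+u/\epsilon^2)$ samples.

## 7 Discussion

The answer to the question of Ben-David and Sabato depends on the oracle. With theirs, $\widetilde O(d)$ calls allow polynomial savings over CSALE, but cannot reach the Gaussian width on every class. With fractional capacities they can. Our logarithmic factors are large in both calls and samples, and we have not run experiments. Reducing these factors, and finding a fast capacitated oracle for general matchings, remain open.

## Appendix A: Proof of Theorem 5.1

**Lemma A.1.** $\Pr(\mathcal E)\ge1-\delta$.

*Proof.* Condition on the history before a run of Thin with $F(s)\le1$. This fixes $\tau^*$. By Lemmas 5.4 and 5.5, both $G_t$ and the summands in (2) lie in $[0,2\sqrt q]$, and $p^t_a\in[0,4]$. By the Azuma–Hoeffding inequality and the choice of $T$, each inequality in (1) and (2) fails with probability at most $e^{-L}$.

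For (3), condition on the history before step (e), and let $\psi(u)=\max_{x\in K}\langle u,x-\hat M\rangle/\alpha$. A centered reward lies in $[-1,1]$, so it is dominated in the convex order by a uniform sign. That sign is in turn dominated by $\sqrt{\pi/2}$ times a standard Gaussian. By independence, for every $t>0$,
$$\mathbb E\exp\big(t\,\psi(\pm(v'-\mu))\big)\le\mathbb E\exp\Big(t\sqrt{\tfrac\pi{2CL}}\;\psi(s\circ g)\Big).$$
By Lemma 5.4, the function $f(g)=\psi(s\circ g)$ is $3$-Lipschitz, and $\mathbb Ef\le\mathbb E\|g\|_\infty F_0(s)\le\sqrt{2L}$. Gaussian concentration gives $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{9t^2/2}$ (Boucheron et al., 2013). So, by Chernoff's bound, with probability at least $1-2e^{-L}$ both signs satisfy
$$\psi(\pm(v'-\mu))\le\sqrt{\tfrac\pi{2CL}}\cdot4\sqrt{2L}=4\sqrt{\pi/C}\le1/40 .$$
The total failure probability is at most $(\ell^2(n+2)+2\ell)e^{-L}\le\delta$. ∎

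**Lemma A.2.** *On $\mathcal E$, whenever the loop condition is tested, $\mathrm{Acc}\subseteq A^*$ and*
$$|\langle v-\mu,x-M^*\rangle|\le(\alpha+\Delta(x))/8\qquad\text{for all }x\in P.\tag{8}$$
*Consequently, the empirical maximizer $\hat M$ and all $x\in P$ satisfy*
$$\Delta(\hat M)\le\frac\alpha7,\qquad\hat\Delta(M^*)\le\frac\alpha8,\qquad\frac{7\Delta(x)-\alpha}8\le\hat\Delta(x)\le\frac{2\alpha+9\Delta(x)}8.\tag{9}$$
*In the ordinary mode, $|\mathcal A|\le n(\alpha)$ after step (b).*

*Proof.* Initially $v=0$ and $\Delta(x)\le d=\alpha/8$, so (8) holds. Assume that (8) and $\mathrm{Acc}\subseteq A^*$ hold at some test. Then
$$0\le\hat\Delta(M^*)\le-\Delta(\hat M)+(\alpha+\Delta(\hat M))/8 .$$
Together with $\hat\Delta(x)=\hat\Delta(M^*)+\Delta(x)-\langle v-\mu,x-M^*\rangle$, this proves (9).

By (9), every optimal set has $\hat\Delta\le\alpha/4$, so step (b) accepts only arms of $A^*$. Conversely, let $a\in A^*$ have $\Delta_a>\alpha$. Then $a\in\hat M$, the arm $a$ is never eliminated, and every set in $P$ that omits $a$ has $\hat\Delta>3\alpha/4$. So $a$ is accepted by the end of step (b), and $|\mathrm{Acc}|\ge k(\alpha)$. Elimination is applied after each acceptance, so $|\mathcal A|\le n-Q(n,k)$ for every $k\le k(\alpha)$.

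By Lemma 5.7, inequality (3) applies in this round. Moving a point of $P$ toward $\hat M$ extends it to
$$|\langle v'-\mu,x-\hat M\rangle|\le(\alpha+\hat\Delta(x))/40\qquad\text{for all }x\in P.$$
Apply this to $x$ and to $M^*$, and use (9):
$$|\langle v'-\mu,x-M^*\rangle|\le\frac{19\alpha+9\Delta(x)}{320}\le\frac{\alpha/2+\Delta(x)}8 .$$
This is (8) at the next test. ∎

*Proof of Theorem 5.1.* If the algorithm returns in step (b), then $\mathrm{Acc}\subseteq A^*$ and all other arms have been eliminated, so $\mathrm{Acc}=M^*$. Otherwise it returns the empirical maximizer when $\alpha\le7\epsilon$, and (9) bounds its gap by $\epsilon$. ∎

## Appendix B: Proof of Proposition 6.2

Let $S$ be a uniformly random set of $20u$ arms. Let $\mathcal M=\{\{a\}:a\in S\}$, and let all arms be Bernoulli with mean $1/2$. Taking $\sigma_a=\epsilon/2$ on $S$ shows that $B\le80u/\epsilon^2$.

Answer each call by scanning the singletons allowed by its constraints, in decreasing order of weight with ties broken by index, until a member of $S$ is found. Each call meets at most one member. Given the past, the unscanned members are uniformly placed among the unscanned arms. So the expected number of distinct arms scanned is at most the expected position of the $u$-th member in a random ordering. This is $u(n+1)/(20u+1)\le n/20$.

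Let $c_1$ be a small constant, and suppose the algorithm stops within $c_1n/\epsilon^2$ pulls with probability at least $1/2$. Draw an arm $a$ uniformly and independently. With probability at least $1/2-3/20=0.35$, the algorithm stops, $a$ is neither scanned nor returned, and $a$ is pulled at most $20c_1/\epsilon^2$ times. Fix $S$ and $a$ for which this event has probability at least $0.35$.

Add $\{a\}$ to the class. On that event no oracle answer changes. So with probability at least $0.35$, the algorithm returns another arm after at most $20c_1/\epsilon^2$ pulls of $a$.

Now raise the mean of $a$ to $1/2+2\epsilon$. The two laws of its first $\lfloor20c_1/\epsilon^2\rfloor$ rewards have Kullback–Leibler divergence $O(c_1)$. By Pinsker's inequality, for small $c_1$ the algorithm still returns another arm with probability at least $0.2$. This contradicts the PAC guarantee. Hence, for some $S$, the algorithm takes more than $c_1n/\epsilon^2$ samples with probability at least $1/2$. ∎
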